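# Elliptic Group Codes: Optimal Computing Time and Quasi-Linear Decoding for Matrix Multiplication on Storage-Limited Heterogeneous Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coded distributed computing aims to finish a matrix multiplication as early as the stragglers permit, and to decode it cheaply. We study both goals on a group-based model whose groups differ in storage as well as in speed. The two factors are cut into $k_A$ and $k_B$ blocks. A worker in group $i$ stores $a_i$ and $b_i$ coded blocks of them and returns the $a_ib_i$ pairwise products one at a time. From an elliptic curve we construct a deterministic code in which any $k=k_Ak_B$ products, from any workers and in any order, determine the result. Decoding takes $O(\log^2k\log\log k)$ operations per output entry. The code exists whenever $\max_i a_i/k_A+\max_i b_i/k_B\le1$ and the output dimensions are multiples of $2k_A$ and $k$. It works over the reals in exact arithmetic, and over suitable prime fields of size polynomial in $k$ and the number $n$ of workers. For fixed storage limits $a,b$ with $2a\mid k_A$ and $2b\mid k_B$, a field of size $O(n)$ suffices. For $k_A,k_B\ge5$ and a large enough inner dimension, no linear code has this recovery property once two workers store more than half of both factors. Under coprimality and divisibility conditions, the construction extends to multilinear maps.

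## I. Introduction

A distributed computation is delayed by its slowest workers. Lee et al. [2] showed that a maximum distance separable (MDS) code lets the master proceed with whichever answers arrive first. Polynomial codes [3] achieve the same when both factors of a matrix product are encoded and every worker performs one task.

Real clusters consist of groups of unequal machines. Kim, Sohn and Moon [1] modeled this structure and sought optimal computing time together with low decoding complexity. Their group code uses a separate MDS code in each group. It approaches the optimal computing time as the number of workers grows, provided that the allocation is tuned to the speeds of the groups.

In the model of [1], only one factor is encoded, so every worker holds the whole of the other. When both factors are large, storage becomes a further source of heterogeneity. A worker with $a$ coded blocks of one factor and $b$ of the other can compute $ab$ products, but the coding coefficients of these products cannot be chosen independently. This paper shows that all of them can nevertheless be symbols of one MDS code with a fast decoder.

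### A. Main Contributions

We construct the *elliptic group code*. Suppose that the largest stored fractions of the two factors sum to at most one, and that the matrix dimensions meet a divisibility condition. Then any $k$ answers suffice, over the reals and over suitable finite fields (Theorem 3 and Corollary 1). The code therefore meets the lower bound of Theorem 1 for every realization of the completion times, with no knowledge of the speeds.

The code also retains two algebraic advantages of polynomial codes. It is decoded in quasi-linear time for every pattern of answers (Theorem 5). For fixed storage limits $a,b$ with $2a\mid k_A$ and $2b\mid k_B$, its field size is linear in the number of workers.

Theorem 2 shows that, for $k_A,k_B\ge5$ and a large enough inner dimension, one half is the largest possible common limit on the two stored fractions. Theorem 4 extends the code to any number of factors, when the storage limits are odd, pairwise coprime, and divide half the respective numbers of blocks.

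The construction encodes the two factors by functions on an elliptic curve that are periodic under two different finite subgroups. The pairwise products of a worker are then values of one function on a coset of the sum of these subgroups. The main step, Lemma 2, shows that the products of the encoding functions form a basis of an entire Riemann–Roch space, so that no dimension is wasted. Its proof is also the decoding algorithm.

### B. Related Works

Unequal speeds with one encoded factor are treated in [1], [4]. With both factors encoded, Kiani et al. [5] exploit partial work through product codes, in which some answers are redundant. Other schemes for partial stragglers include [9], [10].

The closest work is that of Hasırcıoğlu, Gómez-Vilardebó and Gündüz [6], whose storage model we use. Their almost regular bivariate polynomial codes require a prescribed order of tasks, and are proved decodable for almost all real evaluation points. One version needs $k$ answers but requires $a_i=1$ or $b_i=k_B$ at each worker. A zig-zag version, with a parameter $\omega\ge2$ dividing $k_B$, is guaranteed to decode from $k+(\omega-2)(k_B/\omega-1)$ answers. It requires $b_i=\omega$ at every worker with $1<a_i<k_A$. Both versions have transposed forms. For example, none of them admits two groups with storage $(2,2)$ and $(3,3)$ when $k_A=k_B=6$, a case covered by Theorem 3. Multivariate codes for more general partitions appear in [7].

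Making all pairwise products into values of one function is the *task entanglement* idea of Hong et al. [8], who use Chebyshev polynomials. Curves of genus $g$ are used in [11], [12] to allow more workers over a small field, with one task per worker and stated thresholds of at least $k+g$.

We also use several known ideas. Functions that are constant on cosets underlie the locally recoverable codes of [13]. The subset-sum criterion for an elliptic code to be MDS is classical [14]. Fast algorithms based on subgroups of elliptic curves appear in [15], [16]. Representing complex coefficients by real $2\times2$ matrices is related to [17]. When both subgroups are trivial, Lemma 2 reduces to the classical base-point-free pencil trick.

### C. Notations

We write $\langle P\rangle$ for the cyclic group generated by $P$. An elliptic curve $E$ over a field $\mathbb F$ of characteristic other than two is given by $y^2=(\text{a cubic in }x)$, with identity $O$. All divisors and functions are defined over $\mathbb F$.

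For a finite set $X$ of points, $[X]$ is the divisor $\sum_{P\in X}[P]$. For $G=\sum g_P[P]$, we put $\sigma(G)=\sum g_PP$, computed with the group law. The space $\mathcal L(G)$ consists of zero and the functions $f$ with $\operatorname{div}f+G\ge0$. Its subspace of functions invariant under translation by a subgroup $J$ is $\mathcal L(G)^J$.

Finally, $\Lambda(e)=e\log^2e\log\log e$, with every logarithm taken to be at least one.

## II. System Model and Target Problem

### A. System Model

The master wants $\mathbf{AB}$, where $\mathbf A\in\mathbb F^{m\times d}$ and $\mathbf B\in\mathbb F^{d\times c}$. It cuts $\mathbf A$ into $k_A$ equal row blocks and $\mathbf B$ into $k_B$ equal column blocks. Put $k=k_Ak_B$.

A *coded block* of $\mathbf A$ is a matrix $\mathbf{UA}$ with $m/k_A$ rows. A coded block of $\mathbf B$ is a matrix $\mathbf{BV}$ with $c/k_B$ columns. A *code* specifies the matrices $\mathbf U$ and $\mathbf V$, independently of the data.

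There are $n$ workers in $L$ groups. Each of the $n_i$ workers of group $i$ stores $a_i\ge1$ coded blocks of $\mathbf A$ and $b_i\ge1$ coded blocks of $\mathbf B$. A *task* is the multiplication of one stored block of each kind, and its *answer* is sent upon completion. We assume that the total number of tasks satisfies
$$N=\sum_{i=1}^L n_ia_ib_i\ge k .$$
The $N$ completion times are arbitrary, but do not depend on the data or the code. The $k$th smallest is denoted by $T_{k:N}$. The storage model of [1] is the case $k_B=a_i=b_i=1$.

### B. Target Problem

The computing time $T_{\rm comp}(C)$ of a code $C$ is the first time at which the completed tasks determine $\mathbf{AB}$ for all inputs. We call $C$ *MDS* if every set of $k$ answers determines $\mathbf{AB}$.

Decoding complexity is measured in exact field operations. Constants that depend only on the code may be tabulated in advance. All arithmetic that depends on which tasks have finished is counted. Our target is an MDS code whose decoding complexity is nearly linear in the output size $mc$.

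## III. Optimal Computing Time Analysis

The first result is the usual counting bound, as in [1], [3].

**Theorem 1.** *Let $d\ge\min(m,c)$. Every code satisfies $T_{\rm comp}(C)\ge T_{k:N}$, and an MDS code attains equality for every realization. Over a finite field, the bound holds even if each answer is an arbitrary function of $(\mathbf A,\mathbf B)$ consisting of $mc/k$ symbols.*

*Proof.* The product ranges over all of $\mathbb F^{m\times c}$. Fewer than $k$ answers give fewer than $mc$ linear functionals of it. Over $\mathbb F_q$, they take fewer than $q^{mc}$ values however they are computed. ∎

When workers have several tasks, an MDS code need not exist.

**Theorem 2.** *Let $d\ge\min(m,c)$ and $k_A,k_B\ge5$. If two workers each store more than $k_A/2$ blocks of $\mathbf A$ and more than $k_B/2$ blocks of $\mathbf B$, then no code is MDS.*

*Proof.* At each of the two workers, select $a'=\lfloor k_A/2\rfloor+1$ blocks of $\mathbf A$ and $b'=\lfloor k_B/2\rfloor+1$ blocks of $\mathbf B$. The corresponding answers form matrices $\mathbf U_j\mathbf X\mathbf V_j$ for $j=1,2$, where $\mathbf X=\mathbf{AB}$.

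There are $2a'b'\le2(0.7)^2k<k$ selected tasks, so they extend to a set of $k$ tasks. In an MDS code, their entries must therefore be linearly independent functionals of $\mathbf X$. In particular, each $\mathbf U_j$ has rank greater than $m/2$, and each $\mathbf V_j$ has rank greater than $c/2$.

The two row spaces then share a vector $\mathbf u\ne0$, and the two column spaces share a vector $\mathbf v\neq0$. The nonzero functional $\mathbf{uXv}$ is spanned by the selected answers of either worker. This contradicts independence. ∎

## IV. Computing Time Analysis

### A. Interpolation on an Elliptic Curve

We use two standard facts [18, Chs. II and III]. If $\deg G>0$, then $\dim\mathcal L(G)=\deg G$. A divisor $G$ of degree zero is principal exactly when $\sigma(G)=O$, and otherwise $\mathcal L(G)=0$.

Throughout, $\Gamma\subset\Gamma^+$ are finite subgroups of $E(\mathbb F)$ whose index is a prime $\tau\ge5$. We fix $R\in\Gamma^+\setminus\Gamma$. All evaluation points of the code will lie in $\Gamma$.

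**Lemma 1.** *Let $J$ be a subgroup of $\Gamma$. Let $G$ be a $J$-invariant divisor of degree $e|J|>0$ with $\sigma(G)\notin\Gamma$. Then evaluation on any $e$ distinct cosets of $J$ in $\Gamma\setminus\operatorname{supp}G$ is an isomorphism $\mathcal L(G)^J\to\mathbb F^e$.*

*Proof.* Let $X$ be the union of the cosets. The divisor $G-[X]$ has degree zero, and its sum lies outside $\Gamma$. Hence evaluation $\mathcal L(G)\to\mathbb F^X$ is injective, and it is bijective by dimension. If the prescribed values are constant on cosets, every $J$-translate of the interpolant is again an interpolant. By uniqueness, the interpolant is $J$-invariant. ∎

We call the preimage of the standard basis a *Lagrange basis*, and the $e$ cosets its *nodes*.

### B. Factoring a Riemann–Roch Space

Let $a,b,\ell_A,\ell_B$ be positive integers with
$$\frac a{\ell_A}+\frac b{\ell_B}=1. \tag{1}$$
Write $a/\ell_A=\kappa/s$ and $b/\ell_B=\lambda/s$ in lowest terms. Then $s=\kappa+\lambda$, $\kappa\mid a$ and $\lambda\mid b$. Put
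$$\ell=\ell_A\ell_B,\qquad \Delta=\kappa s^2ab .$$
The simplest case is $(\ell_A,\ell_B)=(2a,2b)$, where $\kappa=\lambda=1$, $s=2$ and $\ell=\Delta=4ab$.

A *frame* for these parameters consists of $E,\Gamma,\Gamma^+$ as above and two points $P_A,P_B\in\Gamma$, such that:

- the characteristic of $\mathbb F$ does not divide $2\Delta$, and $\tau\nmid6abs(s+\kappa)$;
- $P_A$ and $P_B$ have orders $sa$ and $\kappa sb$, and $\langle P_A\rangle\cap\langle P_B\rangle=\{O\}$;
- $|\Gamma|\ge2\Delta$.

The frame *serves $n$ workers* if $|\Gamma|\ge nab+2\Delta$. Define the subgroups
$$H_A=\langle sP_A\rangle,\quad H_B=\langle\kappa sP_B\rangle,\quad H=H_A\oplus H_B,\quad \widetilde H=\langle P_A\rangle\oplus\langle\kappa P_B\rangle .$$
Their orders are $a$, $b$, $ab$ and $s^2ab$, and $s\widetilde H=H$.

**Lemma 2.** *Take a frame. Let $G_A$ be an $H_B$-invariant divisor of degree $\ell_Ab$, and let $G_B$ be an $H_A$-invariant divisor of degree $\ell_Ba$. Suppose that their supports avoid $\Gamma$, and that none of*
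$$\sigma(G_A),\quad\sigma(G_B),\quad\sigma(G_A)+\sigma(G_B),\quad\lambda\sigma(G_B)-\kappa\sigma(G_A) \tag{2}$$
*lies in $\Gamma$. Then $\mathcal U=\mathcal L(G_A)^{H_B}$ and $\mathcal V=\mathcal L(G_B)^{H_A}$ have dimensions $\ell_A$ and $\ell_B$, and multiplication is an isomorphism*
$$\mathcal U\otimes\mathcal V\longrightarrow\mathcal L(G_A+G_B).$$

*Proof.* Lemma 1 gives the dimensions. By (1), the target has dimension $\ell_Ab+\ell_Ba=\ell$, so it suffices to prove injectivity.

View an element of $\mathcal U\otimes\mathcal V$ as a function $\Phi(P,P')$ of two points. Its image is $f(P)=\Phi(P,P)$. We recover $\Phi$ from $f$. For $P,P'\in\Gamma$, the two invariances give
$$P'-P=g_A+g_B,\ \ g_A\in H_A,\ g_B\in H_B\quad\Longrightarrow\quad\Phi(P,P')=f(P+g_B), \tag{3}$$
because $P+g_B=P'-g_A$.

*Step 1: recovering a second restriction of $\Phi$.* Let $f^*(P)=\Phi(-\kappa P,\lambda P)$. This function lies in $\mathcal L(G^*)$, where $G^*$ is the pullback of $G_A$ under multiplication by $-\kappa$ plus the pullback of $G_B$ under multiplication by $\lambda$.

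Let $j$ be an integer that is nonzero in $\mathbb F$. Pullback under multiplication by $j$ multiplies the degree of a divisor by $j^2$ and its sum by $j$. Indeed, the preimages of a point $jP_0$ are the translates of $P_0$ by a group isomorphic to $(\mathbb Z/j)^2$, whose elements sum to zero. Therefore
$$\deg G^*=\kappa^2\ell_Ab+\lambda^2\ell_Ba=s^2ab,\qquad \sigma(G^*)=\lambda\sigma(G_B)-\kappa\sigma(G_A)\notin\Gamma .$$
The support of $G^*$ avoids $\Gamma$, since $\Gamma$ is closed under multiplication by integers.

For $P\in\widetilde H$, the two arguments of $\Phi(-\kappa P,\lambda P)$ differ by $sP\in H$. By (3), $f^*(P)$ is a value of $f$. Since $|\widetilde H|=\deg G^*$, Lemma 1 shows that $f$ determines $f^*$.

*Step 2: recovering a row of $\Phi$.* Fix $Q\in\Gamma$ with
$$sQ\notin H_A+\langle sP_B\rangle, \tag{4}$$
and consider $\Phi(-\kappa Q,\cdot)\in\mathcal V$. By (3), it is known at the $b$ points $-\kappa Q+g$ with $g\in H_B$.

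For $T\in\langle sP_B\rangle$ we have $\kappa T\in H_B$, and hence
$$\Phi(-\kappa Q,\lambda Q+\lambda T)=f^*(Q+T).$$
The group $\langle sP_B\rangle$ is cyclic of order $\kappa b$, and $\lambda\mid b$. This identity thus supplies values at a second family of $\kappa b/\lambda$ points.

Within each family, the points are distinct modulo $H_A$, since $\langle P_B\rangle\cap H_A=\{O\}$. Points from different families differ by an element of $sQ+\langle sP_B\rangle$, which misses $H_A$ by (4). The row is therefore known on $b+\kappa b/\lambda=\ell_B$ cosets of $H_A$. Lemma 1 determines it.

*Step 3: recovering $\Phi$.* The subgroup in (4) has order $\kappa ab$, and multiplication by $s$ is at most $s^2$-to-one. Thus at most $\Delta$ points of $\Gamma$ violate (4), and at least $\Delta$ satisfy it.

The map $Q\mapsto-\kappa Q+H_B$ is at most $\kappa^2b$-to-one. Step 2 consequently gives the rows of $\Phi$ on at least $\Delta/(\kappa^2b)=s\ell_A$ cosets of $H_B$. Keep $\ell_A$ of them. For each $P'\in\Gamma$, Lemma 1 now determines $\Phi(\cdot,P')\in\mathcal U$. Letting $P'$ run over the nodes of a Lagrange basis of $\mathcal V$ determines $\Phi$. ∎

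### C. The Elliptic Group Code

Let $a\ge\max_i a_i$ and $b\ge\max_i b_i$ satisfy one of the following conditions.

- **Case (i):** $a/k_A+b/k_B=1$. Put $(\ell_A,\ell_B)=(k_A,k_B)$.
- **Case (ii):** $2a\mid k_A$ and $2b\mid k_B$. Put $(\ell_A,\ell_B)=(2a,2b)$.

Case (i) allows large storage, while case (ii) gives small fields when the storage is small. Write $k_A=p\ell_A$, $k_B=r\ell_B$ and $D=pr$, so that $k=\ell D$.

Take a frame serving $n$ workers, and set
$$G_A=\ell_A[R+H_B],\qquad G_B=\ell_B[2R+H_A].$$
With $\varepsilon=sab/(\kappa\lambda)$, the four points in (2) are congruent modulo $\Gamma$ to
$$\varepsilon\lambda R,\qquad2\varepsilon\kappa R,\qquad\varepsilon(s+\kappa)R,\qquad\varepsilon\kappa\lambda R .$$
None of these coefficients is divisible by $\tau$, so Lemma 2 applies. Fix Lagrange bases $\{\alpha_u\}$ of $\mathcal U$ and $\{\beta_v\}$ of $\mathcal V$.

In case (i), where $p=r=1$, put $z=1$. In case (ii), let $H'=H+\langle P_B\rangle$, a subgroup of $\widetilde H$ of order $2ab$, and put
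$$z(P)=\sum_{g\in H'}x(P+g). \tag{5}$$
This function is even and $H'$-invariant. Its pole divisor is $2[H']$, so its degree is $4ab=\ell$.

Label the blocks as $\mathbf A_{u,e}$ with $0\le e<p$, and $\mathbf B_{v,e'}$ with $0\le e'<r$. Define
$$\widetilde{\mathbf A}(P)=\sum_{u,e}\mathbf A_{u,e}\,\alpha_u(P)z(P)^e,\qquad
\widetilde{\mathbf B}(P)=\sum_{v,e'}\mathbf B_{v,e'}\,\beta_v(P)z(P)^{pe'}. \tag{6}$$

Give each worker its own coset $Q+H\subset\Gamma\setminus\widetilde H$. There are enough cosets because $|\widetilde H|\le\Delta$. A worker of group $i$ stores $\widetilde{\mathbf A}(Q+g_A)$ for $a_i$ distinct elements $g_A\in H_A$. It also stores $\widetilde{\mathbf B}(Q+g_B)$ for $b_i$ distinct elements $g_B\in H_B$. We denote this code by $C_{\rm E}$.

**Theorem 3.** *In case (i) or (ii), over any field admitting a frame that serves $n$ workers, $C_{\rm E}$ is MDS. In particular, if $d\ge\min(m,c)$, then $T_{\rm comp}(C_{\rm E})=T_{k:N}$ is optimal for every realization of the completion times.*

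*Proof.* Let $\mathbf F(P)=\widetilde{\mathbf A}(P)\widetilde{\mathbf B}(P)$. Since $\widetilde{\mathbf A}$ is $H_B$-invariant and $\widetilde{\mathbf B}$ is $H_A$-invariant,
$$\widetilde{\mathbf A}(Q+g_A)\,\widetilde{\mathbf B}(Q+g_B)=\mathbf F(Q+g_A+g_B).$$
The $N$ answers are therefore values of $\mathbf F$ at $N$ distinct points of $\Gamma\setminus\widetilde H$. By (6),
$$\mathbf F=\sum_{u,v}\mathbf C_{uv}(z)\,\alpha_u\beta_v,\qquad \mathbf C_{uv}(Z)=\sum_{e,e'}\mathbf A_{u,e}\mathbf B_{v,e'}Z^{e+pe'}.$$
Each $\mathbf C_{uv}$ has degree less than $D$, and its coefficients are blocks of $\mathbf{AB}$.

In case (i), every entry of $\mathbf F$ lies in $\mathcal L(G_A+G_B)$, and $\deg(G_A+G_B)=k$. Any $k$ answers determine $\mathbf F$ by Lemma 1, and hence all the $\mathbf C_{uv}$ by Lemma 2.

In case (ii), every entry lies in $\mathcal L(G)$, where
$$G=G_A+G_B+2(D-1)[H'].$$
This divisor has degree $\ell D=k$, and $\sigma(G)\notin\Gamma$. Again, any $k$ answers determine $\mathbf F$.

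It remains to separate the powers of $z$. For $Q\in\Gamma$ with $2Q\notin H'$, the set
$$X_Q=(Q+H')\cup(-Q+H')$$
has $\ell$ points, and $z$ is constant on it. Since $z$ has degree $\ell$, distinct sets $X_Q$ give distinct values of $z$. At most $4|H'|=2\Delta$ points $Q$ are excluded. At least $nab\ge N\ge\ell D$ points remain, so there are at least $D$ such sets.

If $z=\zeta$ on $X_Q$, then $\mathbf F$ agrees there with $\sum_{u,v}\mathbf C_{uv}(\zeta)\alpha_u\beta_v$. The entries of the latter lie in $\mathcal L(G_A+G_B)$. Lemmas 1 and 2 thus determine every $\mathbf C_{uv}(\zeta)$. Interpolating from $D$ values of $\zeta$ determines the polynomials $\mathbf C_{uv}$. ∎

### D. Choosing the Field

**Lemma 3.** *Fix parameters satisfying (1), and let $\tau$ be the least prime not dividing $6abs(s+\kappa)$.*

*(a) A frame serving $n$ workers exists over $\mathbb F_q$ whenever $q$ is coprime to $2\tau\Delta$ and*
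$$q\equiv1\pmod{s\gcd(a,\kappa b)},\qquad q\ge\max\{\tau^2\Delta^2,\ \tau(nab+2\Delta)\}.$$

*(b) Such a frame exists over $\mathbb C$. There, $C_{\rm E}$ can be chosen so that all coding coefficients for $\mathbf B$ are real.*

**Corollary 1.** *(a) Suppose that*
$$\frac{\max_i a_i}{k_A}+\frac{\max_i b_i}{k_B}\le1,\qquad 2k_A\mid m,\qquad k\mid c .$$
*Then the construction gives an MDS code over $\mathbb R$, and over a prime field of size $(nk)^{O(1)}$.*

*(b) In case (ii) with $a,b$ fixed, $C_{\rm E}$ exists over a prime field of size $O(n)$. If $\gcd(a,b)=1$, it exists over every prime field of size at least a constant times $n$.*

Both results are proved in Appendix A. The divisibility conditions on $m$ and $c$ can be met by padding with zeros. Over $\mathbb F_q$, exhaustive search finds a frame in time polynomial in $q$. All remaining choices are arbitrary.

The order of the field size in part (b) is optimal for codes with scalar coefficients. Their answers form a linear $[N,k]$ MDS code, which requires $q>N/2\ge n/2$ when $2\le k\le N-2$ [23, Ch. 11].

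### E. Expected Computing Time

We now specialize to exponential delays. Each worker of group $i$ performs its tasks in sequence. All task durations are independent, and they are exponential with rate $k\mu_i$ in group $i$.

**Corollary 2.** *Fix $L,a_i,b_i$ and $\mu_i>0$. Let $k\to\infty$ along systems covered by Theorem 3 or Corollary 1, with $d\ge\min(m,c)$. Suppose that $n_i/k\to\nu_i>0$ and $\sum_i\nu_ia_ib_i>1$. Then $k\,\mathbb E[T_{\rm comp}]$ converges to the unique solution $\theta^*$ of*
$$\sum_{i=1}^L\nu_i\,\mathbb E\big[\min\{a_ib_i,\operatorname{Poisson}(\mu_i\theta)\}\big]=1. \tag{7}$$

The proof is in Appendix B. For $a_i=b_i=1$, equation (7) becomes $\sum_i\nu_i(1-e^{-\mu_i\theta})=1$, which is the limiting form of the allocation equation in [1, Theorem 3].

## V. Computing Time Analysis for General Products

### A. Partitioning the Inner Dimension

**Corollary 3.** *In case (ii) of Theorem 3, also cut the inner dimension into $\rho$ equal parts, and measure storage in the resulting smaller blocks. Then there is a code for which any $\rho k+4ab(\rho-1)$ answers determine $\mathbf{AB}$.*

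*Proof.* Use the exponents of the entangled polynomial code [20] in (6). For $0\le j<\rho$, attach $z^{j+\rho e}$ to part $j$ of $\mathbf A_{u,e}$, and $z^{\rho-1-j+\rho pe'}$ to part $j$ of $\mathbf B_{v,e'}$.

The coefficient of $Z^{\rho-1+\rho(e+pe')}$ in $\mathbf C_{uv}$ is then $\mathbf A_{u,e}\mathbf B_{v,e'}$. Moreover, $\mathbf C_{uv}$ has degree less than $D=\rho pr+\rho-1$. If $N\ge4abD$, the proof of Theorem 3 recovers these polynomials from any $4abD$ answers. Otherwise there is nothing to prove. ∎

### B. Any Number of Factors

Let $\Psi$ be a $t$-linear map with values in a finite-dimensional space. Suppose that $k_j$ input blocks are given for its $j$th argument. The master wants the values of $\Psi$ on all $k=k_1\cdots k_t$ combinations of blocks. The blockwise computation of a moment tensor of order $t$ is an example.

A worker stores some linear combinations of the blocks of each argument. Its tasks are the evaluations of $\Psi$ on all tuples of its stored blocks. As before, there are at least $k$ tasks in total.

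**Theorem 4.** *Let $t\ge2$, and let $h_1,\dots,h_t$ be odd and pairwise coprime, with $2h_j\mid k_j$. Suppose that each of the $n$ workers stores at most $h_j$ blocks of argument $j$. Put $h=h_1\cdots h_t$, and let $\tau$ be the least prime above $2^{t+1}$ that does not divide $h$. Let $\mathbb F=\mathbb R$, or let $\mathbb F=\mathbb F_q$ with $q$ coprime to $2h\tau$ and*
$$q\ge\max\{(2^{t+1}h\tau)^2,\ \tau h(n+2^{t+1})\}.$$
*Then there is a code for which any $k$ answers determine all $k$ desired values.*

The proof, in Appendix C, applies Lemma 2 along a chain of quotient curves.

## VI. Decoding Time Analysis

Apart from ordinary polynomial interpolation, each recovery step above converts the values of a function on one set into its values on another. Such a conversion can be done quickly.

**Lemma 4.** *In the setting of Lemma 1 with $e\ge2$, fix a collection $\Omega$ of cosets of $J$ in $\Gamma\setminus\operatorname{supp}G$. Given the values of $f\in\mathcal L(G)^J$ on any $e$ cosets in $\Omega$, one can compute its values on any $O(e)$ cosets in $\Omega$ with $O(\Lambda(e))$ operations. The algorithm uses a table of $O(|\Omega|)$ constants that does not depend on $f$ or on the selected cosets.*

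We call this operation a *conversion of size $e$*. The proof is in Appendix D.

**Theorem 5.** *The codes of Theorem 3 and Corollary 1 can be decoded from any $k$ answers with*
$$O(mc\log^2k\log\log k)$$
*operations. The implied constant is independent of $n$, $L$ and the storage sizes. The code of Theorem 4 can be decoded with $O(t\log^2k\log\log k)$ operations per output entry.*

*Proof.* We first implement Lemma 2, starting from $\ell$ values of $f$.

Let $J$ be the sum of the subgroup of order $\kappa$ in $H_A$ and the subgroup of order $\lambda$ in $H_B$. For $T\in J$ we have $\kappa T\in H_B$ and $\lambda T\in H_A$. Hence $f^*$ and $G^*$ are $J$-invariant. The group $\widetilde H$ consists of $s^2ab/(\kappa\lambda)=\ell$ cosets of $J$.

Fix in advance the $\ell_A$ points $Q$ kept in Step 3. The decoder performs the following operations.

1. One conversion of size $\ell$ for $f$ gives $f^*$ on the $\ell$ cosets of $J$ in $\widetilde H$. It also gives the $\ell_Ab\le\ell$ values of $f$ used in Step 2.
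2. One conversion of size $\ell$ for $f^*$ gives the other $\ell_A(\ell_B-b)\le\ell$ values used in Step 2.
3. Next, $\ell_A$ conversions of size $\ell_B$ evaluate the chosen rows of $\Phi$ at the nodes of $\mathcal V$.
4. Finally, $\ell_B$ conversions of size $\ell_A$ evaluate the resulting columns at the nodes of $\mathcal U$.

The resulting values are the coordinates of $f$ in the basis $\{\alpha_u\beta_v\}$. The total cost is $O(\Lambda(\ell))$.

Now fix one of the $mc/k$ entry positions of an answer. In case (i), the procedure above decodes this position directly. In case (ii), one conversion of size $k$ evaluates $\mathbf F$ on $D$ fixed sets $X_Q$. We then run the procedure $D$ times, and interpolate $\ell$ polynomials of degree less than $D$. The cost is
$$O\big(\Lambda(k)+D\Lambda(\ell)+\ell\Lambda(D)\big)=O(\Lambda(k)).$$
Summing over the positions proves the bound for $C_{\rm E}$.

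The reduction in Corollary 1(a) replaces $k$ by $k_Ak\le k^2$, and complex arithmetic costs a constant factor. It therefore preserves the bound. The claim for Theorem 4 is proved at the end of Appendix C. ∎

This is the same order as the decoding bound for polynomial codes [3], which have one task per worker.

## VII. Conclusion

Under the storage and divisibility conditions of Corollary 1, optimal computing time and quasi-linear decoding can be achieved together on groups that differ in both speed and storage. Every pairwise product that a worker can form is a symbol of one elliptic MDS code. Neither a task schedule nor an estimate of the speeds is needed.

Our construction excludes characteristic two, and we make no claim about floating-point stability. The converse of Theorem 2 matches the construction for a common limit on the two stored fractions. We do not determine the exact boundary for unequal limits.

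## Appendix A: Proofs of Lemma 3 and Corollary 1

*Proof of Lemma 3(a).* We use the following consequence of Rück's theorem [19]. Suppose that $|q+1-M|\le2\sqrt q$ and that $q+1-M$ is coprime to $q$. If $g^2\mid M$ and $g\mid q-1$, then some elliptic curve has
$$E(\mathbb F_q)\cong\mathbb Z/g\times\mathbb Z/(M/g).$$

Consider the two smallest multiples of $\tau\Delta$ that are at least $q+1$. Both are less than $q+1+2\tau\Delta\le q+1+2\sqrt q$. Their difference is coprime to the prime power $q$. Hence one of them, say $M$, has $q+1-M$ coprime to $q$.

Take $g=s\gcd(a,\kappa b)$. Then $g^2\mid\Delta$, so the theorem applies. The group $\Gamma^+=E(\mathbb F_q)$ contains a subgroup isomorphic to
$$\mathbb Z/g\times\mathbb Z/(\Delta/g)\cong\mathbb Z/(sa)\times\mathbb Z/(\kappa sb).$$
This supplies $P_A$ and $P_B$. Let $\Gamma$ be a subgroup of index $\tau$. It contains both points, since their orders are coprime to $\tau$. Finally, $|\Gamma|=M/\tau\ge nab+2\Delta$. ∎

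*Proof of Lemma 3(b).* Take $E=\mathbb C/(\mathbb Z+\mathrm i\mathbb Z)$, with $x$ the Weierstrass $\wp$-function. For a sufficiently large integer $j$, put
$$P_A=\frac{\mathrm i}{sa},\qquad P_B=\frac1{\kappa sb},\qquad R=\frac1\tau,\qquad \Gamma=\langle P_A\rangle+\Big\langle\frac1{2^j\kappa sb}\Big\rangle,$$
and let $\Gamma^+=\Gamma+\langle R\rangle$. Since $\tau\nmid|\Gamma|$, this is a frame serving $n$ workers. Choose the workers' points $Q$ and the nodes of $\mathcal V$ to have real representatives.

Complex conjugation preserves $G_B$, $H_A$ and each node of $\mathcal V$. By uniqueness in Lemma 1, $\overline{\beta_v(\overline P)}=\beta_v(P)$. The same identity holds for $z$, because conjugation preserves the lattice and $H'$. The points $Q+g_B$ are real, so the coefficients of $\widetilde{\mathbf B}(Q+g_B)$ are real. ∎

*Proof of Corollary 1.* For (a), let $a=\max_i a_i$, which is less than $k_A$. Cut each block of $\mathbf B$ into $k_A$ narrow blocks. This is possible because $k\mid c$. Put
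$$k_B'=k,\qquad b=(k_A-a)k_B .$$
Then $a/k_A+b/k_B'=1$ and $k_Ab_i\le b$.

Apply case (i), giving a worker of group $i$ its $a_i$ coded blocks of $\mathbf A$ and $k_Ab_i$ narrow coded blocks of $\mathbf B$. Bundle the narrow blocks into $b_i$ blocks of the original width. Each original task now yields $k_A$ narrow answers, and different tasks yield disjoint sets of them. Any $k$ tasks give the required $k_Ak_B'$ narrow answers.

Over $\mathbb R$, regard pairs of rows of $\mathbf A$ as the real and imaginary parts of complex rows. The resulting matrix has $k_A$ equal blocks because $2k_A\mid m$. Use Lemma 3(b), and store each complex coded block as a real block with $m/k_A$ rows. The coded blocks of $\mathbf B$ are real. Each real task therefore computes exactly the real and imaginary parts of the corresponding complex task.

Over a finite field, the modulus $g$ and the lower bound $q_0$ in Lemma 3(a) are polynomial in $nk$. Linnik's theorem states that the least prime congruent to $1$ modulo an integer is polynomially bounded in that integer. Applying it to the modulus $gq_0$ gives a suitable prime.

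For (b), the conditions of Lemma 3(a) on a prime $q$ reduce to
$$q\equiv1\pmod{2\gcd(a,b)},\qquad q\ge\max\{16\tau^2a^2b^2,\ \tau ab(n+8)\}.$$
For fixed $a,b$, the prime number theorem in arithmetic progressions gives such a prime of size $O(n)$. If $\gcd(a,b)=1$, the congruence holds for every odd prime. ∎

## Appendix B: Proof of Corollary 2

Let $S(\theta)$ be the number of answers received by time $\theta/k$, and let $\eta(\theta)$ be the left side of (7). The function $\eta$ is continuous and strictly increasing. It starts at zero and has limit $\sum_i\nu_ia_ib_i>1$. Thus $\theta^*$ exists and is unique.

The workers contribute independent bounded terms to $S(\theta)$, so $S(\theta)/k\to\eta(\theta)$ in probability. Consequently,
$$\Pr[kT_{k:N}>\theta]=\Pr[S(\theta)<k]$$
tends to one for $\theta<\theta^*$ and to zero for $\theta>\theta^*$. For large $k$, Markov's inequality gives
$$\Pr[S(\theta)<k]\le\frac{\mathbb E[N-S(\theta)]}{N-k}\le\frac N{N-k}\max_i\Pr[\operatorname{Poisson}(\mu_i\theta)<a_ib_i].$$
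The ratio $N/(N-k)$ is bounded, and the last factor is integrable in $\theta$. Dominated convergence completes the proof. ∎

## Appendix C: Proof of Theorem 4

*The curve.* We need $\Gamma\subset\Gamma^+$ of index $\tau$, with $|\Gamma|\ge h(n+2^{t+1})$, such that $\Gamma$ contains $\langle T\rangle\oplus Y$. Here $T$ has order two, and $Y$ is cyclic of order divisible by $2^th$.

Over $\mathbb F_q$, the argument for Lemma 3(a), with $g=2$ and with $2^{t+1}h$ in place of $\Delta$, supplies these groups. Over $\mathbb R$, they exist on $y^2=x^3-x$, whose group of real points is $\mathbb Z/2\times\mathbb R/\mathbb Z$.

Write $Y(e)$ for the subgroup of $Y$ of order $e$. Define
$$Y_1=Y(h),\quad G_1=2[R+Y_1];\qquad Y_j=Y(2^{j-2}h),\quad G_j=2[2R+Y_j]\quad(2\le j\le t).$$
Then $\sigma(G_j)\equiv2^jhR$ modulo $\Gamma$ for every $j$. Let $K_j$ be the subgroup of index $h_j$ in $Y_j$, and put $\mathcal U_j=\mathcal L(G_j)^{K_j}$. By Lemma 1, $\dim\mathcal U_j=2h_j$.

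*The factorization.* We claim that multiplication is an isomorphism
$$\mathcal U_1\otimes\cdots\otimes\mathcal U_t\longrightarrow\mathcal L(G_1+\cdots+G_t). \tag{8}$$
We prove this by induction on $t\ge1$. The induction uses only that $\Gamma$ contains $\langle T\rangle\oplus Y$, and that $\tau$ is a prime above $2^{t+1}$ not dividing $h$. For $t=1$, the group $K_1$ is trivial and (8) is the identity.

For $t\ge2$, let $P_A$ generate $Y(2^{t-1}h/h_t)$, and let $P_B$ be $T$ plus a generator of $Y(h_t)$. Since $h_t$ is odd and coprime to $h/h_t$, these points form a frame with
$$a=2^{t-2}h/h_t,\quad b=h_t,\quad\kappa=\lambda=1,\quad H_A=K_t,\quad H_B=Y(h_t).$$
In particular, $|\Gamma|\ge2^{t+1}h=2\Delta$.

Take $G_A=G_1+\cdots+G_{t-1}$ and $G_B=G_t$. Both have degree $2^{t-1}h$ and the required invariance. Modulo $\Gamma$, the four points in (2) are
$$(2^t-2)hR,\qquad2^thR,\qquad(2^{t+1}-2)hR,\qquad2hR .$$
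None lies in $\Gamma$. Lemma 2 gives
$$\mathcal L(G_A)^{H_B}\otimes\mathcal U_t\cong\mathcal L(G_1+\cdots+G_t).$$

Let $\phi:E\to E/H_B$ be the quotient isogeny. It is unramified, and pullback identifies functions on $E/H_B$ with $H_B$-invariant functions on $E$ [18, Sec. III.4]. The images of $\Gamma,\Gamma^+,R,T,Y$ satisfy the induction hypothesis for $h_1,\dots,h_{t-1}$.

For $j<t$ we have $H_B\subset K_j$. Thus $G_j$ and $\mathcal U_j$ are the pullbacks of the corresponding objects on $E/H_B$. The induction hypothesis gives $\mathcal U_1\otimes\cdots\otimes\mathcal U_{t-1}\cong\mathcal L(G_A)^{H_B}$, which proves (8).

*The code.* Define $z$ by (5) with $H'=Y(2^{t-1}h)$. It has degree $2^th$. Put $p_j=k_j/(2h_j)$ and $D=p_1\cdots p_t$. Encode argument $j$ using the products of a Lagrange basis of $\mathcal U_j$ with the powers
$$z^{e\,p_1\cdots p_{j-1}},\qquad0\le e<p_j .$$

Give each worker its own coset $Q+Y(h)\subset\Gamma\setminus H'$. The worker stores the encoding of argument $j$ at distinct points $Q+g_j$, where $g_j\in Y(h_j)$. This encoding is invariant under $Y(h/h_j)$. Hence each task is a value of one vector-valued function at $Q+g_1+\cdots+g_t$, and all these points are distinct.

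Each coordinate of this function lies in the Riemann–Roch space of
$$G_1+\cdots+G_t+2(D-1)[H'].$$
This divisor has degree $2^thD=k$, and its sum lies outside $\Gamma$. Any $k$ answers therefore determine the function.

At most $2^{t+1}h$ points $Q\in\Gamma$ have $2Q\in H'$, leaving at least $nh\ge k$ points. As in Theorem 3, we obtain $D$ full fibers of $z$. On each fiber, Lemma 1 and (8) determine the coefficients in the product basis. Interpolation in $z$ then recovers all desired values, since the sums of the chosen exponents are distinct and less than $D$.

*The decoding cost.* To invert (8), run the procedure in the proof of Theorem 5 once. It returns $2h_t$ functions on $E/H_B$, each specified by its values at $2^{t-1}h/h_t$ fixed points of $\phi(\Gamma)$. Apply the algorithm recursively to each of them. For $t=1$, one conversion suffices.

At every level of the recursion, the problem sizes sum to $2^th$. Inverting (8) thus costs $O(t\Lambda(2^th))$. With the initial conversion, the $D$ fibers and the final interpolations, the total is $O(t\Lambda(k))$ for each coordinate of $\Psi$. ∎

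## Appendix D: Proof of Lemma 4

*Passing to the quotient.* Let $\phi:E\to E/J$ be the quotient isogeny, and write $G=\phi^*G'$. Then $\deg G'=e$ and $\phi(\sigma(G))=|J|\sigma(G')$. Since $J\subset\Gamma$, it follows that $\sigma(G')\notin\phi(\Gamma)$, and the index $\tau$ is unchanged. We may therefore assume that $J$ is trivial.

*Separating the $x$-coordinates.* Choose $T\in\Gamma^+\setminus\Gamma$ such that
$$W=-\sigma(G)-eT$$
is congruent to none of $O,T,-T$ modulo $\Gamma$. Each forbidden congruence has the form $jT\equiv-\sigma(G)$ for an integer $j$. Since $\sigma(G)\notin\Gamma$, it has at most one solution in the group $\Gamma^+/\Gamma$ of prime order. Together with the zero class, at most four classes are excluded. A suitable $T$ exists because $\tau\ge5$.

The point $W$ and the points of $\Omega+T$ are distinct and differ from $O$. No two of them are negatives of each other, since $2T\notin\Gamma$ and $W\not\equiv-T$. Their $x$-coordinates are therefore distinct.

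Let $G_T$ be the translate of $G$ by $T$. The divisor $G_T+[W]-(e+1)[O]$ has degree zero and sum $O$, so it is the divisor of a function $\psi$. This function is finite and nonzero on $\Omega+T$. We tabulate these values, together with the coordinates of $W$ and of the points of $\Omega+T$.

The rule $g(P)=\psi(P)f(P-T)$ identifies $\mathcal L(G)$ with the functions in $\mathcal L((e+1)[O])$ that vanish at $W$. The elements of $\mathcal L((e+1)[O])$ are exactly the functions
$$g=g_0(x)+y\,g_1(x),\qquad\deg g_0<e_0=\lceil e/2\rceil+1,\quad\deg g_1<e_1=\lfloor e/2\rfloor .$$
Including its zero at $W$, we know the values $\gamma_i$ of $g$ at $e+1=e_0+e_1$ points $(x_i,y_i)$. By Lemma 1, these values determine $g$ uniquely in $\mathcal L((e+1)[O])$.

*Solving a Hankel system.* Put $w_i=\prod_{j\ne i}(x_i-x_j)^{-1}$. A vector $(v_i)$ consists of the values of a polynomial of degree less than $e_0$ exactly when $\sum_iw_ix_i^jv_i=0$ for $0\le j<e_1$. Apply this to $v_i=\gamma_i-y_ig_1(x_i)$. The coefficients $g_{1,l}$ of $g_1$ satisfy
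$$\sum_{l=0}^{e_1-1}\Big(\sum_iw_iy_ix_i^{j+l}\Big)g_{1,l}=\sum_iw_i\gamma_ix_i^j,\qquad0\le j<e_1. \tag{9}$$
This Hankel system is nonsingular. Indeed, a nonzero homogeneous solution would give a nonzero function $g_0+yg_1$ vanishing at all $e+1$ points.

Over any field, polynomials of degree $O(e)$ can be multiplied with $O(e\log e\log\log e)$ operations. Product trees, multipoint evaluation and interpolation then cost $O(\Lambda(e))$ [22, Chs. 8–10].

The weights $w_i$ are found by evaluating the derivative of $\prod_i(X-x_i)$. The sums in (9) are the first $O(e)$ power series coefficients of
$$\sum_i\frac{w_iy_i}{1-x_iX}\qquad\text{and}\qquad\sum_i\frac{w_i\gamma_i}{1-x_iX}.$$
We compute them by adding the fractions along a binary tree and dividing power series. Reversing the order of the unknowns makes (9) a nonsingular Toeplitz system, which the algorithm of [21] solves with $O(\Lambda(e))$ operations.

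Finally, interpolate $g_0$, evaluate $g_0$ and $g_1$ at the requested points, and divide by the tabulated values of $\psi$. Each step costs $O(\Lambda(e))$. ∎
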